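\documentclass[12pt,onecolumn,draftclsnofoot,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\DW}{\DD^{(W)}}
\newcommand{\DWS}{\DD^{(W,S)}}
\newcommand{\fq}{\mathsf{q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kb}{\bar{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar{\partial}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Leaky Private Information Retrieval with Side Information:
The Exact Cost of $(\eps,\delta)$-Leaky $W$-Privacy and a Sharp Threshold
for $(W,S)$-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error retrieval of one of $K$ long messages from $N\ge2$
non-colluding replicated servers, by a user who holds $M\le K-2$ other
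messages and tolerates differentially private leakage. Under
$(\eps,\delta)$-leaky $W$-privacy, we determine the optimal download cost for
all such $N,K,M$ and all $\eps,\delta$. The converse covers nonlinear and
interactive schemes, and at $\delta=0$ it shows that the upper bound of Huangfu
and Bai is tight. Under leaky $(W,S)$-privacy, for which their bound is limited
to $M=1$, we find the exact cost for every $M$ whenever $M\ee^{\eps}\le N-1$.
For $\delta=0$, $\eps>0$ and $K\ge M+3$, we prove that the resulting formula
fails as soon as this condition does. For $\delta=0$ and $K\ge M+3$, we also
determine the excess of the cost over one within a factor of three for every
$\eps$, and with the exact leading constant as $\eps\to\infty$. Consequently,
for fixed $N$, a fixed cost in $(1,\frac{N}{N-1})$ and $\delta=0$, the least
leakage ratio exponent is $\ln\frac{K}{M+1}+\bigO(1)$ under $W$-privacy and,
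for $K\ge M+3$, $\ln(K-M)+\bigO(1)$ under $(W,S)$-privacy.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which originates with Chor \textit{et
al.}~\cite{CG95}, lets a user fetch one of $K$ messages from $N$ replicated
servers while hiding its index from each of them. Efficiency is measured by the
\emph{download cost}, the number of symbols received per desired symbol, whose
inverse is the rate. Sun and Jafar~\cite{SJ17} proved that the optimal cost is
\begin{equation*}
 \DD_{\mathrm{PIR}}=1+\frac1{N-1}\Big(1-\frac1{N^{K-1}}\Big),
\end{equation*}
and later showed that several rounds of communication do not lower
it~\cite{SJ18}. Tian, Sun and Chen~\cite{TSC19} attained this cost with a
randomized code that uses only $N-1$ sub-packets.

A first way to download less is to exploit $M$ messages that the user already
holds. In this problem, PIR with side information (PIR-SI)~\cite{KGH20}, one may
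protect the demand index alone (\emph{$W$-privacy}) or together with the side
information indices (\emph{$(W,S)$-privacy}). Under perfect $(W,S)$-privacy, the
optimal cost is that of PIR with $K-M$ messages~\cite{CWJ20}, and Erhili and
Heidarzadeh~\cite{EH24} reached it with $N-1$ sub-packets when $N\ge M+1$. Under
perfect $W$-privacy, Wang, Heidarzadeh and Sprintson~\cite{WHS24} improved the
scheme of~\cite{KGH20} when $M+1$ does not divide $K$. Their scheme disproved a
converse claimed in~\cite{LG20}, and they left its optimality open.

A second way is to allow leakage. In leaky PIR~\cite{STL19,SATL21}, the
likelihood ratio between two demands is bounded by $\ee^{\eps}$. Zhao \textit{et
al.}~\cite{ZHTS25} optimized the code of~\cite{TSC19} for this constraint. For
$\eps>0$, their cost lies above the lower bound $\sum_{i=0}^{K-1}
(N\ee^{\eps})^{-i}$ of~\cite{SATL21}. Huangfu and Bai~\cite{HB26} combined the
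two relaxations into leaky PIR with side information (L-PIR-SI). With
\begin{equation}\label{eq:Z}
 g=\frac K{M+1},\qquad r=(N-1)\ee^{-\eps},\qquad
 Z=\sum_{k=0}^{\lceil g\rceil-1}\binom{g-1}{k}r^k,
\end{equation}
where $\binom{g-1}{k}=(g-1)\cdots(g-k)/k!$, their main theorem is the bound
\begin{equation}\label{eq:HBW}
 \DW\le1+\frac1{N-1}\Big(1-\frac1Z\Big)
\end{equation}
for $\eps$-leaky $W$-privacy. For $\eps$-leaky $(W,S)$-privacy with $M=1$, they
stated
\begin{equation}\label{eq:HBWS}
 \DWS\le1+\frac1{N-1}\Big(1-\frac1{(1+r)^{K-2}}\Big).
\end{equation}
They gave no converse, and posed the case $M\ge2$ of $(W,S)$-privacy as an open
problem.

\paragraph*{Contribution}
We consider long messages and zero-error decoding, with $N\ge2$ and $K\ge M+2$.
The user may interact with the servers, and the leakage may have an additive
term $\delta$. Under $(\eps,\delta)$-leaky $W$-privacy, we prove that
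\begin{equation*}
 \DW=1+\frac1{N-1}\Big(1-\frac{N(K-1)\delta}{K-M-1}\Big)_{\!+}
 \Big(1-\frac1Z\Big).
\end{equation*}
Thus \eqref{eq:HBW} is an equality when $\delta=0$, and we know exactly how much
is gained when $\delta>0$.

Under leaky $(W,S)$-privacy, we find the exact cost for every $M$ in the range
$r\ge M$. For $\delta=0$, $\eps>0$ and $K\ge M+3$, this is precisely the range in
which $M$ known messages are as good as $M$ fewer messages. In particular,
\eqref{eq:HBWS} needs the hypothesis $r\ge1$, which is used in its proof but is
absent from its statement. For $r<M$ we do not obtain an exact formula. We prove
instead, for $\delta=0$ and $K\ge M+3$, that
\begin{equation*}
 \frac{\beta}{\ee^\eps+N\beta}\le\DWS-1\le\frac{\beta}{\ee^{\eps}}
\end{equation*}
with an explicit $\beta=\beta(K,M)$. The two sides agree to first order as
$\eps\to\infty$.

The main obstacle to a converse under $W$-privacy is that a query can reveal a
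great deal about the side information set. One therefore cannot fix this set and
change the demand. We average instead over random sets of messages, from which
we delete indices along a tree that is chosen separately for each view of a
server.

\section{Model and Preliminaries}

We write $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$ and $(x)_+=\max\{x,0\}$. For a set
$T$, the sets $T\cup\{w\}$ and $T\setminus\{w\}$ are written $T+w$ and $T-w$.
Besides the symbols in \eqref{eq:Z}, we use
\begin{equation*}
 m=M+1,\qquad \nu=K-M-1,\qquad \kb=\lceil g\rceil-1 .
\end{equation*}
Throughout, $N\ge2$, $M\ge0$ and $K\ge M+2$. (If $K=M+1$, the sum of all messages
gives cost one with no leakage.)

\subsection{Problem Formulation}

Each of $N$ non-colluding servers stores $X=(X_1,\dots,X_K)$, where the messages
are independent and uniform on $\mathbb F_\fq^L$. The symbol $\log$ refers to
base $\fq$. Call $(w,s)$ \emph{admissible} if $w\in[K]$, $s\subseteq[K]-w$ and
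$|s|=M$. The user has a uniformly random admissible pair $(W,S)$ and a discrete
private key, which are jointly independent of $X$. The user knows $X_S$ and wants
$X_W$. We put $U=[K]\setminus(S+W)$, so that $|U|=\nu$.

A scheme runs for finitely many steps. At each step, the user selects a server
and a query as a function of $W$, $S$, the key, $X_S$ and all earlier answers.
The server returns a string over $\mathbb F_\fq$, which is a function of $X$ and
of the queries it has received so far. For each history of a server, including
the current query, the possible answers form a prefix-free set; this set may
consist of the empty string alone. At the end, the user must output $X_W$ without
error. The \emph{download cost} $\DD$ is the expected total length of the answers
divided by $L$.

\subsection{Leaky Privacy}

The \emph{view} $V_n$ of server $n$ consists of $X$ and the sequence of queries
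it receives. Let $\eps\ge0$ and $\delta\in[0,1]$. A scheme has
\emph{$(\eps,\delta)$-leaky $W$-privacy} if
\begin{equation}\label{eq:privW}
 \Pr[V_n\in E\mid W=w]\le\ee^\eps\Pr[V_n\in E\mid W=w']+\delta
\end{equation}
for all $n,w,w'$ and all sets $E$ of views. It has \emph{$(\eps,\delta)$-leaky
$(W,S)$-privacy} if the same inequality holds when the two conditions are
replaced by $(W,S)=(w,s)$ and $(W,S)=(w',s')$, for any two admissible pairs. The
optimal costs $\DW$ and $\DWS$ are the lower limits, as $L\to\infty$, of the
infimum of $\DD$ under the respective constraint.

In~\cite{HB26}, schemes have one round, $\delta=0$, and the likelihood ratio is
taken on the query and the answer. For queries that are independent of the
messages, as in all schemes of~\cite{HB26}, that condition is equivalent to ours.
For other queries we follow~\cite{ZHTS25} in giving the server its own database.
The cost in~\cite{HB26} is the entropy of the answers for the worst pair $(W,S)$.
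For one-round schemes with message-independent queries, our lower bounds apply to
that cost at every $L$: one can reuse the same queries on many blocks and
compress each server's answers, at a loss of at most one symbol per server. All
our schemes are of this kind, and their cost does not depend on $(W,S)$.

\section{Main Results}

\begin{theorem}\label{thm:W}
For $(\eps,\delta)$-leaky $W$-privacy, the optimal download cost is
\begin{equation}\label{eq:W}
 \DW=1+\frac{(1-\lambda)_+}{N-1}\Big(1-\frac1Z\Big),
 \qquad\text{where }\ \lambda=\frac{N(K-1)\delta}{K-M-1}.
\end{equation}
\end{theorem}

At $\delta=0$, the upper bound in \eqref{eq:W} is~\cite[Theorem~1]{HB26}, which
in turn contains the bounds of~\cite{WHS24} ($\eps=0$) and~\cite{ZHTS25} ($M=0$).
Theorem~\ref{thm:W} shows that neither nonlinear coding nor interaction improves
on them. Side information helps in two ways: it lowers $Z$, and it multiplies the
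effect of $\delta$ by $(K-1)/(K-M-1)$.

For the scaling results, take $\delta=0$, fix $N$ and a target cost
$D\in(1,\frac N{N-1})$, and put $C=-\ln(N-(N-1)D)>0$. Let $\eps^{(W)}$ and
$\eps^{(W,S)}$ be the infima of those $\eps\ge0$ for which $\DW\le D$ and
$\DWS\le D$, respectively.

\begin{theorem}\label{thm:Wscale}
For $\delta=0$ and fixed $N$ and $D$, as $g\to\infty$,
\begin{equation*}
 \eps^{(W)}=\ln\frac K{M+1}+\ln\frac{N-1}{C}+\bigO(1/g).
\end{equation*}
\end{theorem}

This turns the upper bound $\bigO(\log g)$ of~\cite[Theorem~2]{HB26} into an
asymptotic equality.

\begin{theorem}\label{thm:WS}
For $(\eps,\delta)$-leaky $(W,S)$-privacy,
\begin{equation}\label{eq:WS}
 \DWS\ge1+\frac{(1-N\delta)_+}{N-1}\Big(1-\frac1{(1+r)^{K-M-1}}\Big),
\end{equation}
with equality whenever $r\ge M$. If $\delta=0$, $\eps>0$, $K\ge M+3$ and $r<M$,
then the inequality is strict, and
\begin{equation}\label{eq:gap}
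 \DWS\ge1+\frac1{N-1}\Big(1-\frac1{(1+r)^{K-M-3}\,((1+r)^2+\eta)}\Big),
 \qquad
 \eta=\frac{r(M-r)(1-\ee^{-\eps})}{1-\ee^{-\eps}+\binom{M+2}2}.
\end{equation}
\end{theorem}

The condition $\eps>0$ cannot be dropped from the second part, because
\eqref{eq:WS} is tight at $\eps=\delta=0$ for all $N$ and $M$~\cite{CWJ20}. For
$M=1$ and $\delta=0$, the theorem shows that \eqref{eq:HBWS} is an equality when
$\eps\le\ln(N-1)$, and that in our model it is false when $\eps>\ln(N-1)$ and
$K\ge4$. The next theorem describes what happens beyond the threshold.

\begin{theorem}\label{thm:high}
Let $\delta=0$ and $K\ge M+3$, and put
\begin{equation*}
 t=\Big\lceil\frac{M+1}{K-M-1}\Big\rceil,\qquad
 \beta=\binom{K-1}{t}\Big/\binom M{t-1}.
\end{equation*}
For every $\eps\ge0$,
\begin{equation}\label{eq:high}
 \frac{\beta}{\ee^\eps+N\beta}\le\DWS-1\le
 \min\Big\{\frac\beta{\ee^{\eps}},\frac1{N-1}\Big\}.
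\end{equation}
\end{theorem}

The ratio of the two bounds is at most $1+\frac N{N-1}\le3$, and
$\ee^\eps(\DWS-1)\to\beta$ as $\eps\to\infty$. If $K\ge2M+2$, then $\beta=K-1$,
which is also the value for $M=0$. Thus, to first order at large $\eps$, private
side information is useless unless the user holds at least about half of the
database. Under $W$-privacy, the corresponding constant is $g-1$.

\begin{theorem}\label{thm:WSscale}
For $\delta=0$ and fixed $N$ and $D$, uniformly over $M\ge0$ and $K\ge M+3$,
\begin{equation*}
 \eps^{(W,S)}=\ln(K-M)+\bigO(1).
\end{equation*}
\end{theorem}

This gives a two-sided version of~\cite[Theorem~4]{HB26} for every $M$.
Theorems~\ref{thm:Wscale} and~\ref{thm:WSscale} are proved in
Appendix~\ref{app:scale}.

\section{The Achievability Proof}

\subsection{General Construction}\label{sec:general}

We use the framework of~\cite{HB26}, which descends from~\cite{TSC19,WHS24}, and
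describe it through the supports of the queries. Split each message into equal
sub-packets $X_i[1],\dots,X_i[N-1]$, and set $X_i[0]=0$. A query
$q\in[0:N-1]^K$ is answered by $\sum_iX_i[q_i]$, and the zero query by the empty
string. The user draws two sets $B_0,B_1\subseteq[K]$ with
\begin{equation*}
 W\notin B_0,\qquad W\in B_1,\qquad B_0\cap U=B_1\cap U.
\end{equation*}
Independently, the user draws a uniform bijection $\Pi:[N]\to[0:N-1]$ and uniform
indices $F_i\in[N-1]$ for $i\ne W$. The query to server $n$ has support $B_0$ if
$\Pi(n)=0$, and support $B_1$ otherwise. Its entry at $W$ is $\Pi(n)$, and its
entry at any other $i$ in the support is $F_i$.

We also use \emph{sum queries}. The sum query for a set $B\ne\emptyset$ is
answered by the whole vector $\sum_{i\in B}X_i$. The sum query for $\emptyset$ is
the zero query.

\subsection{Correctness and Download Cost}

Subtract the answer of server $\Pi^{-1}(0)$ from that of server $\Pi^{-1}(i)$.
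The terms indexed by $U$ cancel and those indexed by $S$ are known, so the user
obtains $X_W[i]$. If $P_0=\Pr[B_0=\emptyset]$, the cost is
\begin{equation}\label{eq:cost}
 \DD=1+\frac{1-P_0}{N-1}.
\end{equation}
Given $W$, or given $(W,S)$, a fixed server receives a query with support $B$
with probability
\begin{equation}\label{eq:supp}
 \frac1N\Pr[B_0=B]\quad\text{if }W\notin B,\qquad
 \frac{N-1}N\Pr[B_1=B]\quad\text{if }W\in B,
\end{equation}
under the same conditioning. The nonzero entries are then independent and
uniform. As the queries are independent of $X$, privacy can be checked on
\eqref{eq:supp}.

To use $\delta$, we mix in a direct download, as was done for maximal leakage
in~\cite{QZTL22}. Suppose that one scheme is $(\eps,0)$-leaky, and that in a
second scheme the query laws to be compared are within total variation distance
$\xi$. Running the second with probability $p$, and the first otherwise, is then
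$(\eps,p\xi)$-leaky.

\subsection{The Leaky $W$-Privacy Scheme}\label{sec:achW}

We first recall the scheme of~\cite{HB26}. Draw $k\in[0:\kb]$ with probability
$P_k=\binom{g-1}kr^k/Z$. If $k<\kb$, let $B_0$ be a uniform $km$-subset of $U$
and let $B_1=(B_0\cup S)+W$. If $k=\kb$, let $B_1=[K]$, and let $B_0$ be the
union of $U$ and a uniform subset of $S$ of size $\kb m-\nu\in[0:M]$.

Given $W$ and $k$, the set $B_0$ is a uniform $km$-subset of $[K]-W$, because $S$
is uniform. For $k<\kb$, the set $B_1$ is likewise a uniform $(k+1)m$-set
containing $W$. The supports $\emptyset$ and $[K]$ have probabilities that do not
depend on $W$. For a support $B$ of size $km$ with $k\in[\kb]$, the ratio of the
two values in \eqref{eq:supp} is
\begin{equation*}
 \frac{P_k/\binom{K-1}{km}}{(N-1)P_{k-1}/\binom{K-1}{km-1}}
 =\ee^{-\eps}\cdot\frac{g-k}{k}\cdot\frac{km}{K-km}=\ee^{-\eps}.
\end{equation*}
The scheme is therefore $(\eps,0)$-leaky, and $P_0=1/Z$.

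With probability $\min\{\lambda,1\}$, the user instead sends the sum query for
$S+W$ to a uniformly chosen server, and the zero query to the others. This costs
one. A set that contains both $w$ and $w'$ is equally likely under these two
demands, and $\Pr[w'\notin S\mid W=w]=\nu/(K-1)$. Hence $\xi=\nu/(N(K-1))$ and
$\lambda\xi=\delta$. By \eqref{eq:cost}, the mixture attains \eqref{eq:W}.

\subsection{The Leaky $(W,S)$-Privacy Schemes}

\subsubsection{The range $r\ge M$}
For $M=0$, the preceding scheme attains \eqref{eq:WS}. For $M\ge1$, define
$\mu_0=1$, $\mu_1=\dots=\mu_M=0$ and
\begin{equation*}
 \mu_{M+1+j}=r^{j+1}\sum_{i=0}^j(-1)^i\binom{M+i-1}{i}r^{-i},\qquad j\ge0 .
\end{equation*}
These are the weights of~\cite{EH24} with $r$ in place of $N-1$. For $M=1$, they
lead to the scheme of~\cite{HB26}.

\begin{lemma}\label{lem:weights}
If $r\ge M\ge1$, then all the $\mu_i$ are nonnegative, and
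$\sum_{i=0}^M\binom Mi\mu_{v+i}=r^v$ for every integer $v\ge0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:weights}.\end{proof}

Draw $A\subseteq U$ with probability $r^{|A|}/(1+r)^\nu$. Given $A$, draw
$S_0,S_1\subseteq S$ independently, with probabilities
\begin{equation*}
 \mu_{|A|+|S_0|}/r^{|A|}\qquad\text{and}\qquad\mu_{|A|+1+|S_1|}/r^{|A|+1}.
\end{equation*}
These are distributions by Lemma~\ref{lem:weights}. Put $B_0=A\cup S_0$ and
$B_1=(A\cup S_1)+W$. Given $(W,S)$, the probability \eqref{eq:supp} of a support
$B$ equals
\begin{equation*}
 \frac{\mu_{|B|}}{N(1+r)^\nu}\quad\text{if }W\notin B,\qquad
 \frac{\ee^\eps\mu_{|B|}}{N(1+r)^\nu}\quad\text{if }W\in B .
\end{equation*}
So the scheme has $(\eps,0)$-leaky $(W,S)$-privacy, with $P_0=(1+r)^{-\nu}$.
Downloading $X_W$ from a uniformly chosen server has $\xi\le1/N$. Mixing this in
with probability $\min\{N\delta,1\}$ attains \eqref{eq:WS}.

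For example, take $(N,K,M)=(5,5,2)$, $\eps=\ln2$ and $\delta=0$. Then $r=2$ and
$(\mu_0,\dots,\mu_5)=(1,0,0,2,0,6)$. Only supports of sizes $0$, $3$ and $5$
occur, and $\DD=11/9$.

\subsubsection{Large leakage}
We prove the upper bound in Theorem~\ref{thm:high}. A user who ignores $X_S$ and
runs the scheme of Section~\ref{sec:achW} with $M=0$ and $\delta=0$ obtains
$(\eps,0)$-leaky $(W,S)$-privacy at cost at most $1+\frac1{N-1}\le2$. It remains
to attain $1+\beta\ee^{-\eps}$ when $\ee^\eps\ge\beta$.

Define $a$ by
\begin{equation*}
 a^{-1}=(\ee^\eps-1)\binom M{t-1}+\binom{K-1}{t-1}\ \ge\ \ee^\eps\binom M{t-1}.
\end{equation*}
Let $B$ be a random $t$-set containing $W$. Each such set has probability
$\ee^\eps a$ if it lies in $S+W$, and probability $a$ otherwise. Let $B'$ equal
each $t$-subset of $[K]-W$ with probability $a$, and $\emptyset$ with the
remaining probability. This is possible since
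$a\binom{K-1}t\le\beta\ee^{-\eps}\le1$.

Since $\nu\ge2$, we have $t-1\le M/\nu\le M/2$. Thus every $A\subseteq U$ with
$1\le|A|\le t-1$ satisfies
\begin{equation*}
 \Pr[B\cap U=A]=a\binom M{t-1-|A|}\le a\binom M{t-|A|}=\Pr[B'\cap U=A].
\end{equation*}
We can therefore couple $B$ and $B'$ so that $B'\cap U=B\cap U$ whenever
$B\cap U\neq\emptyset$. The user sends the sum queries for $B$ and $B'$ to two
distinct uniformly chosen servers, and the zero query to the rest. If
$B\cap U=\emptyset$, the first answer yields $X_W$. Otherwise, the difference of
the two answers does. Given $(W,S)$, a server sees each $t$-set with probability
$a/N$ or $\ee^\eps a/N$, and the probability of the zero query does not depend on
$(W,S)$. The cost is $1+a\binom{K-1}t\le1+\beta\ee^{-\eps}$, as required.

\section{The Converse Proof}

\subsection{Answer Profiles}

Fix a scheme with finite cost $\DD$. Let $d_n$ be the total length of the answers
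of server $n$ divided by $L$, and put $d=\sum_nd_n$, so that $\E d=\DD$. A
function $f$ on the subsets of $[K]$ is \emph{monotone} if $f(T)\le f(T')$
whenever $T\subseteq T'$. For $w\notin T$, write
\begin{equation*}
 \partial_wf(T)=f(T+w)-f(T),\qquad\dbar_wf(T)=\min\{\partial_wf(T),1\}.
\end{equation*}

\begin{lemma}\label{lem:profile}
For each $n$, there is a monotone function $f_n:2^{[K]}\to[0,d_n]$ that is
determined by the view $V_n$. There is also a random variable $\gamma\le1$ with
$\E\gamma\ge1-K(N+1)/L$ such that, for all $n$ and all $T$ with
$S\subseteq T\subseteq[K]-W$,
\begin{equation}\label{eq:profile}
 \sum_{n'=1}^N\big(d_{n'}-f_{n'}(T)\big)\ge\gamma+d_n-f_n(T+W).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:profile}.\end{proof}

One may think of $Lf_n(T)$ as the information that the answers of server $n$
carry about $X_T$. Then \eqref{eq:profile} is a pointwise form of the decoding
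inequality in~\cite{SJ17,SJ18}. It has two consequences, for the same sets $T$:
\begin{align}
 \dbar_Wf_n(T)&\ge\gamma+d_n-d+\sum_{n'\ne n}f_{n'}(T),\label{eq:A}\\
 \sum_nf_n(T)&\le d-\gamma.\label{eq:B}
\end{align}
Indeed, \eqref{eq:A} with $\partial_W$ in place of $\dbar_W$ is a rearrangement
of \eqref{eq:profile}, and its right side is at most $\gamma\le1$. Inequality
\eqref{eq:B} follows from $f_n\le d_n$. Define
\begin{equation}\label{eq:rho}
 \Gamma=\E\gamma,\qquad\rho=N\Gamma-(N-1)\DD,\qquad\text{so that}\quad
 \rho+(N-1)(\DD-\Gamma)=\Gamma\le1 .
\end{equation}
The number $\rho$ plays the role of $P_0$ in \eqref{eq:cost}. Since $\Gamma\to1$
as $L\to\infty$, a bound $\rho\le P$ that is independent of $L$ shows that the
optimal cost is at least $1+(1-P)/(N-1)$.

\subsection{The Converse for Leaky $W$-Privacy}\label{sec:convW}

For $k\in[0:\kb]$, a \emph{$k$-tree} is a nonempty set $\cT\subseteq[K]^k$ with
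the following property: for each $i\in[k]$, every prefix of length $i-1$ of a
member of $\cT$ extends to exactly $K-im$ prefixes of length $i$. The only
$0$-tree consists of the empty sequence. Every $k$-tree has
$\tau_k=\prod_{i=1}^k(K-im)$ members. In set expressions, we identify a sequence
with the set of its entries. A tree \emph{avoids} a set if no entry of any member
lies in that set. Any set of size $m$ is avoided by some $k$-tree.

Let $R(p)$ contain each element of $[K]$ independently with probability $p$. Put
$R_k=R(\theta_k)$, where $\theta_k\in[0,1]$ is random with
\begin{equation*}
 \Pr[\theta_k>p]=(1-p^m)^k,\qquad0\le p<1 .
\end{equation*}
In particular, $R_0=[K]$. For an admissible pair $(w,s)$ and a set function $h$,
define
\begin{equation}\label{eq:Phi}
 \Phi_k^{w,s}(h)=\min_{\cT}\frac1{\tau_k}\sum_{b\in\cT}
 \E\,h\big(s\cup(R_k\setminus(b+w))\big),
\end{equation}
where $\cT$ ranges over the $k$-trees avoiding $s+w$, and the expectation is over
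$R_k$ only.

This is a minimum of averages of $h$ over sets $T$ with
$s\subseteq T\subseteq[K]-w$. Hence $\Phi_k^{w,s}$ preserves inequalities that
hold on these sets. It is also superadditive, and
$\Phi_k^{w,s}(h+c)=\Phi_k^{w,s}(h)+c$ for constants $c$. The next lemma links
consecutive values of $k$, whichever side information sets accompany the two
demands.

\begin{lemma}\label{lem:transfer}
Let $f\ge0$ be monotone, let $0\le k<\kb$, and put $\alpha_k=(g-k-1)/(k+1)$.
There are numbers $\varphi(j,w)\in[0,1/\nu]$ for $j\ne w$, depending only on $f$
and $k$, such that all admissible pairs $(w,s)$ and $(j,s')$ satisfy
\begin{equation*}
 \Phi_k^{w,s}(f)\ge\alpha_k\sum_{j'\ne w}\varphi(j',w),\qquad
 \Phi_{k+1}^{j,s'}(\dbar_jf)\le\sum_{w'\ne j}\varphi(j,w').
\end{equation*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:transfer}.\end{proof}

For $k\in[0:\kb]$, set
\begin{equation*}
 x_k=\sum_n\E\,\Phi_k^{W,S}(f_n),\qquad
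 y_k=\sum_n\E\,\Phi_k^{W,S}(\dbar_Wf_n),\qquad z_k=\rho+(N-1)x_k .
\end{equation*}

\textbf{Step 1: Decoding.} Apply $\Phi_k^{W,S}$ to \eqref{eq:A}, use
superadditivity, sum over $n$ and take expectations. This gives
\begin{equation}\label{eq:yz}
 y_k\ge z_k .
\end{equation}
Since $\Phi_0^{w,s}(f)=f([K]-w)$, inequalities \eqref{eq:B} and \eqref{eq:rho}
give $z_0\le1$. Also $z_k\ge\rho$ for all $k$, because $x_k\ge0$.

\textbf{Step 2: Privacy.} Fix $k<\kb$, and let $\varphi_n$ be given by
Lemma~\ref{lem:transfer} for $f_n$. Each $\varphi_n(j,w)$ is a function of $V_n$
with values in $[0,1/\nu]$. Integrating \eqref{eq:privW} over its level sets, we
get
\begin{equation*}
 \E[\varphi_n(j,w)\mid W=j]\le\ee^\eps\,\E[\varphi_n(j,w)\mid W=w]+\delta/\nu .
\end{equation*}
Sum over the $N$ servers and the $K(K-1)$ pairs $(j,w)$, and divide by $K$. By
Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:xy}
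 y_{k+1}\le\ee^\eps x_k/\alpha_k+\lambda .
\end{equation}

\textbf{Step 3: Iteration.} By \eqref{eq:yz} and \eqref{eq:xy},
\begin{equation*}
 z_k-\lambda\ge(\rho-\lambda)+r\alpha_k(z_{k+1}-\lambda),\qquad0\le k<\kb .
\end{equation*}
The $\alpha_k$ are positive, $\alpha_0\cdots\alpha_{k-1}=\binom{g-1}k$, and
$z_{\kb}\ge\rho$. Hence $1-\lambda\ge z_0-\lambda\ge(\rho-\lambda)Z$. Together
with $\rho\le z_0\le1$, this yields
\begin{equation}\label{eq:rhoW}
 \rho\le1-(1-\lambda)_+\,(1-1/Z).
\end{equation}
This completes the proof of Theorem~\ref{thm:W}.

\subsection{The Converse for Leaky $(W,S)$-Privacy}

\subsubsection{Proof of \eqref{eq:WS}}
The derivation of \eqref{eq:rhoW} used only the following facts: $W$ is uniform;
the views satisfy \eqref{eq:privW} and determine nonnegative monotone functions
$f_n$; and \eqref{eq:A} and \eqref{eq:B} hold with $\gamma\le1$. Condition on
$S=s$, and consider the functions $T\mapsto f_n(T\cup s)$ on the subsets of
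$[K]\setminus s$. Under $(W,S)$-privacy, these facts then hold with $K-M$
messages and no side information. For those parameters, $\lambda=N\delta$ and
$Z=(1+r)^\nu$. Thus \eqref{eq:rhoW} bounds the conditional value of $\rho$, and
averaging over $s$ proves \eqref{eq:WS}.

\medskip
From now on $\delta=0$ and $K\ge M+3$. Give each pair $(n,v)$ of a server and a
view the mass
\begin{equation*}
 \psi(n,v)=\min_{(w,s)}\Pr[V_n=v\mid(W,S)=(w,s)].
\end{equation*}
By privacy, $\Pr[V_n=v\mid(W,S)=(w,s)]=c_{w,s}(n,v)\,\psi(n,v)$ with
$1\le c_{w,s}\le\ee^\eps$. Inside an integral against $\psi$, the symbol $f$
denotes the function $f_n$ determined by $(n,v)$. We write $\avg$ for a uniform
average, and put
\begin{equation*}
 u_i=\int\avg_{|T|=i}f(T)\,d\psi,\qquad\zeta_i=\rho+(N-1)u_i .
\end{equation*}
For $i\in[M:K-1]$, sum \eqref{eq:A} over $n$, average over the $i$-sets $T$ with
$S\subseteq T\subseteq[K]-W$, and take expectations:
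\begin{equation}\label{eq:level}
 \int\avg_{w,s,T}\,c_{w,s}\,\partial_wf(T)\,d\psi\ \ge\
 \rho+(N-1)\int\avg_{w,s,T}\,c_{w,s}\,f(T)\,d\psi .
\end{equation}
In these averages, $T$ is a uniform $i$-set and $T+w$ is a uniform $(i+1)$-set.
Hence $\ee^\eps(u_{i+1}-u_i)\ge\zeta_i$. Using also \eqref{eq:B} and
\eqref{eq:rho}, we obtain
\begin{equation}\label{eq:chain}
 \zeta_{i+1}\ge(1+r)\zeta_i,\qquad u_{K-1}\le\DD-\Gamma,\qquad\zeta_{K-1}\le1 .
\end{equation}

\subsubsection{Proof of \eqref{eq:gap}}
Let $\eps>0$ and $r<M$. For an $M$-set $s$ and distinct $w,j\notin s$, put
$\sigma=\min\{\partial_wf(s),\partial_jf(s)\}\ge0$. When $\sigma>0$, equality in
the chain \eqref{eq:chain} would require $c_{w,s}=\ee^\eps$ at level $M$, but
$c_{w,s}=1$ at level $M+1$. To measure the resulting loss, average over $(s,w,j)$
and define
\begin{equation*}
 J=\int\avg\,\sigma\,d\psi,\quad
 J_1=\int\avg\,(\ee^\eps-c_{w,s})\sigma\,d\psi,\quad
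 J_2=\int\avg\,(c_{w,s}-1)\sigma\,d\psi .
\end{equation*}
Then $J_1,J_2\ge0$ and $J_1+J_2=(\ee^\eps-1)J$. Use $\sigma\le\partial_wf(s)$ in
\eqref{eq:level} for $i=M$, and $\sigma\le f(s+j)$ in \eqref{eq:level} for
$i=M+1$. This gives
\begin{equation*}
 \ee^\eps(u_{M+1}-u_M)\ge\zeta_M+J_1,\qquad
 \ee^\eps(u_{M+2}-u_{M+1})\ge\zeta_{M+1}+J_2 .
\end{equation*}
After multiplication by $r$, these read $\zeta_{M+1}\ge(1+r)\zeta_M+rJ_1$ and
$\zeta_{M+2}\ge(1+r)\zeta_{M+1}+rJ_2$. So $\Delta=\zeta_{M+2}-(1+r)^2\rho$
satisfies
\begin{equation}\label{eq:Delta}
 \Delta\ge(N-1)u_M+r(J_1+J_2)\ge(1-\ee^{-\eps})(N-1)(u_M+J).
\end{equation}

Next, nonnegative numbers $a_j$ satisfy
$\max_ja_j\ge\sum_ja_j-\sum_{\{j,w\}}\min\{a_j,a_w\}$, as one sees by sorting
them. Apply this to $a_j=f(H-j)$, where $|H|=M+2$ and $j\in H$. We have
$f(H)\ge\max_ja_j$, and $\min\{a_j,a_w\}=f(s)+\sigma$ for
$s=H\setminus\{j,w\}$. Averaging over $H$ and integrating,
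\begin{equation*}
 u_{M+2}\ge(M+2)u_{M+1}-\binom{M+2}2(u_M+J).
\end{equation*}
Moreover, $(N-1)u_{M+1}=\zeta_{M+1}-\rho\ge r\rho$ by \eqref{eq:chain}. Combining
these two facts with \eqref{eq:Delta}, we get
\begin{equation*}
 \Delta\ge\big(1+(M+2)r-(1+r)^2\big)\rho
 -\binom{M+2}2\frac{\Delta}{1-\ee^{-\eps}} .
\end{equation*}
The coefficient of $\rho$ is $r(M-r)$, so $\Delta\ge\eta\rho$. Since
$K-1\ge M+2$, the chain \eqref{eq:chain} gives
\begin{equation*}
 1\ge\zeta_{K-1}\ge(1+r)^{K-M-3}\big((1+r)^2+\eta\big)\rho .
\end{equation*}
This proves \eqref{eq:gap} and completes the proof of Theorem~\ref{thm:WS}.

\subsubsection{Proof of the lower bound in \eqref{eq:high}}

\begin{lemma}\label{lem:layer}
Every monotone $f\ge0$ satisfies
\begin{equation*}
 \beta\,\avg_{w,s}\big(f(s+w)-f([K]-w)\big)_+\le\avg_wf([K]-w),
\end{equation*}
where $(w,s)$ ranges over the admissible pairs.
\end{lemma}
\begin{proof}See Appendix~\ref{app:layer}.\end{proof}

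Inequality \eqref{eq:A} with $T=S$ gives $\sum_n\E f_n(S+W)\ge\rho$. Inequality
\eqref{eq:B} gives $\sum_n\E f_n([K]-W)\le\DD-\Gamma$. By $c_{w,s}\le\ee^\eps$,
Lemma~\ref{lem:layer} and \eqref{eq:chain},
\begin{equation*}
 \rho-(\DD-\Gamma)\le\sum_n\E\big(f_n(S+W)-f_n([K]-W)\big)_+
 \le\frac{\ee^\eps}\beta u_{K-1}\le\frac{\ee^\eps}\beta(\DD-\Gamma).
\end{equation*}
By \eqref{eq:rho}, this says that $\Gamma\le(N+\ee^\eps/\beta)(\DD-\Gamma)$.
Letting $L\to\infty$ completes the proof of Theorem~\ref{thm:high}.

\section{Conclusion}

For long messages and zero-error decoding, we determined the download cost of
L-PIR-SI under $(\eps,\delta)$-leaky $W$-privacy, and showed that a one-round
linear scheme is optimal among interactive ones. Under leaky $(W,S)$-privacy, we
determined the cost for $M\ee^\eps\le N-1$. For $\delta=0$ and $K\ge M+3$, we
showed that the formula does not extend to any larger positive $\eps$, and we
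found the leading term of the excess cost as $\eps\to\infty$. The exact
$(W,S)$-private cost at a general $\eps$ beyond the threshold remains open.

\appendices

\section{Proofs of Theorems~\ref{thm:Wscale} and~\ref{thm:WSscale}}
\label{app:scale}

By Theorem~\ref{thm:W}, $\DW\le D$ holds if and only if $Z\le\ee^C$. The
polynomial $Z$ increases with $r\ge0$. Comparing its coefficients with ordinary
binomial coefficients gives
\begin{equation*}
 (1+r)^{\lfloor g\rfloor-1}\le Z\le(1+r)^{\lceil g\rceil-1}.
\end{equation*}
So the positive root of $Z=\ee^C$ is $r=(C/g)(1+\bigO(1/g))$, which is below
$N-1$ for large $g$. Substituting into $\eps=\ln((N-1)/r)$ proves
Theorem~\ref{thm:Wscale}.

If $\DWS\le D$, then \eqref{eq:WS} gives $1+\nu r\le(1+r)^\nu\le\ee^C$. Hence
\begin{equation*}
 \eps^{(W,S)}\ge\ln\nu+\ln\frac{N-1}{\ee^C-1}.
\end{equation*}
In the other direction, Theorem~\ref{thm:high} gives
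$\eps^{(W,S)}\le\big(\ln\frac{\beta}{D-1}\big)_+$. We can write
\begin{equation*}
 \beta=\frac{K-1}t\prod_{i=0}^{t-2}\Big(1+\frac{\nu-1}{M-i}\Big).
\end{equation*}
The first factor is less than $2\nu$, since $K-1=m+\nu-1$ and $m\le t\nu$. The
product has $t-1\le M/\nu$ factors, and $M-i\ge M(\nu-1)/\nu$ in each of them. It
is therefore at most $\ee$. Thus $\beta\le2\ee\nu$, and
Theorem~\ref{thm:WSscale} follows.

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

In the sum defining $\mu_{M+1+j}$, the ratio of the absolute values of
consecutive terms is $(M+i)/((i+1)r)\le M/r\le1$. The sum alternates and starts
with a positive term, so it is nonnegative.

The identity is immediate for $v=0$. For every $j\ge-M$, the number
$\mu_{M+1+j}$ is the coefficient of $x^j$ in
\begin{equation*}
 G(x)=\frac{r}{(1-rx)(1+x)^M},
\end{equation*}
where coefficients with negative index are zero. For $v\ge1$, the sum
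$\sum_i\binom Mi\mu_{v+M-i}$ is therefore the coefficient of $x^{v-1}$ in
$(1+x)^MG(x)=r/(1-rx)$, which is $r^v$. Replacing $i$ by $M-i$ finishes the
proof.

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Consider a view of server $n$, with database $x$ and a given sequence of queries,
and let $\ell_n=Ld_n$. Among the databases that agree with $x$ on $T$, let
$p_n(T)>0$ be the fraction for which the server would give the same answers to
this fixed sequence of queries. Define
\begin{equation*}
 \hat p_n(T)=\max\Big\{\fq^{-\ell_n},\ \max_{T'\subseteq T}p_n(T')\Big\},\qquad
 f_n(T)=d_n+\frac1L\log\hat p_n(T).
\end{equation*}
Then $f_n$ is monotone, takes values in $[0,d_n]$, and depends only on the view.

The \emph{transcript} lists the servers contacted, the queries and the answers.
For $T\supseteq S$, let $p(T)$ be the conditional probability of the realized
transcript given $W$, $S$, the key and $X_T$. Under this conditioning, the
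remaining messages are uniform and determine the transcript. Fix $T$ with
$S\subseteq T\subseteq[K]-W$.

Because decoding has no error, all databases that agree on $T$ and produce the
same transcript also agree on $W$. Hence $p(T+W)=\fq^Lp(T)$. The same transcript
implies the same queries and answers at server $n$, so $p(T+W)\le p_n(T+W)$. Thus
\begin{equation}\label{eq:dec}
 \fq^Lp(T)\le\hat p_n(T+W).
\end{equation}

Now fix $W$, $S$, the key and $X_T$. The possible transcripts are the leaves of a
finite tree that branches only on answers, since the earlier answers determine
the user's next action. Each $\hat p_n(T)$ is a function of the leaf, and is at
most the sum of the terms in its definition. There are at most $2^K$ such terms,
namely $\fq^{-\ell_n}$ and the $p_n(T')$.

Each of these terms is a product with one factor for every step at which server
$n$ is contacted. At any node of the tree, the corresponding factors sum to at
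most one over the possible answers. For $\fq^{-\ell_n}$, this is Kraft's
inequality. For $p_n(T')$, it follows from the chain rule: the factor is the
probability of the current answer for a uniform database, conditioned on agreeing
with $X$ on $T'$ and on giving this server's earlier answers to its earlier
queries. Consequently, if we choose one term for each server, their product sums
to at most one over the leaves. It follows that
\begin{equation*}
 Y_T=\frac{\prod_n\hat p_n(T)}{p(T)}
\end{equation*}
has conditional expectation at most $2^{KN}$.

Let $Y$ be the maximum of $1$ and of all $Y_T$ with $S\subseteq T\subseteq[K]-W$.
Then $\E Y\le2^{K(N+1)}$. Put $\gamma=1-(\log Y)/L\le1$. Jensen's inequality and
$\fq\ge2$ give $\E\gamma\ge1-K(N+1)/L$. Finally, by \eqref{eq:dec},
\begin{equation*}
 -\sum_{n'}\log\hat p_{n'}(T)\ge-\log p(T)-\log Y\ge L\gamma-\log\hat p_n(T+W).
\end{equation*}
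Dividing by $L$ gives \eqref{eq:profile}.

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

For each $w$, let $s_w$ minimize $\Phi_k^{w,s}(f)$ over $s$, and let $\cT_w$ be a
tree that attains this value in \eqref{eq:Phi}. For each $j$, let $s'_j$ maximize
$\Phi_{k+1}^{j,s}(\dbar_jf)$ over $s$. (Associating a side information set with
every index, for a fixed query, is related to the virtual side information
of~\cite{LG20}.) It suffices to prove the two inequalities for the pairs
$(w,s_w)$ and $(j,s'_j)$.

\textbf{Step 1: Joining and pruning.} Let
\begin{equation*}
 \cG=\{(w,b):w\in[K],\ b\in\cT_w\}\subseteq[K]^{k+1}.
\end{equation*}
For $i\in[k+1]$, each prefix of length $i-1$ in $\cG$ has exactly $K-(i-1)m$
extensions of length $i$. Fix $j$. At most $m$ of these extensions end in
$s'_j+j$, so we can keep exactly $K-im>0$ that do not. Doing this from the root
downwards produces a $(k+1)$-tree $\cG_j\subseteq\cG$ that avoids $s'_j+j$. For
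$c\in\cG_j$ and $w\ne j$, define
\begin{equation*}
 e_j(c)=\E\,\dbar_jf\big(s'_j\cup(R_{k+1}\setminus(c+j))\big)\in[0,1],\qquad
 \varphi(j,w)=\frac1{\tau_{k+1}}\sum_{c\in\cG_j:\ c_1=w}e_j(c).
\end{equation*}
The number of members of $\cG_j$ that start with $w$ is either $0$ or
$\tau_{k+1}/(K-m)$. Hence $0\le\varphi(j,w)\le1/\nu$. Since $\cG_j$ is one of the
trees allowed in \eqref{eq:Phi},
\begin{equation*}
 \Phi_{k+1}^{j,s'_j}(\dbar_jf)\le\frac1{\tau_{k+1}}\sum_{c\in\cG_j}e_j(c)
 =\sum_{w\ne j}\varphi(j,w).
\end{equation*}

\textbf{Step 2: Differentiating.} Fix $c\in\cG$, and let
$F(p)=\E f(R(p)\setminus c)$. This is the restriction of a multilinear polynomial
to the diagonal. Differentiating one coordinate at a time, as in~\cite{Owen72} or
in the Margulis--Russo formula, gives
\begin{equation*}
 F'(p)=\sum_{j\notin c}\E\,\partial_jf\big(R(p)\setminus(c+j)\big).
\end{equation*}
All the quantities being averaged are nonnegative. Keep only those $j$ for which
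$c\in\cG_j$, and in the $j$th term keep only the event $s'_j\subseteq R(p)$. This
event has probability $p^M$, and $s'_j$ is disjoint from $c+j$. Therefore
\begin{equation*}
 F'(p)\ge p^M\sum_{j:\ c\in\cG_j}
 \E\,\dbar_jf\big(s'_j\cup(R(p)\setminus(c+j))\big).
\end{equation*}
The density of $\theta_{k+1}$ is $(k+1)m\,p^M(1-p^m)^k$, and $F(0)\ge0$. It
follows that
\begin{equation}\label{eq:diff}
 \E f(R_k\setminus c)=F(0)+\int_0^1(1-p^m)^kF'(p)\,dp
 \ge\frac1{(k+1)m}\sum_{j:\ c\in\cG_j}e_j(c).
\end{equation}

\textbf{Step 3: Summing.} Fix $w$. By monotonicity, removing $s_w$ from the union
in \eqref{eq:Phi} can only decrease the value. Together with \eqref{eq:diff},
this gives
\begin{equation*}
 \Phi_k^{w,s_w}(f)\ge\frac1{\tau_k}\sum_{c\in\cG:\ c_1=w}\E f(R_k\setminus c)
 \ge\frac{\tau_{k+1}}{(k+1)m\,\tau_k}\sum_{j\ne w}\varphi(j,w).
\end{equation*}
The coefficient equals $(K-(k+1)m)/((k+1)m)=\alpha_k$, which proves the lemma.

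\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

For $i\in[M+1]$, let $\beta_i=\binom{K-1}i/\binom M{i-1}$. For $i\le M$,
\begin{equation*}
 \frac{\beta_{i+1}}{\beta_i}=\frac{i(K-1-i)}{(i+1)(M+1-i)},
\end{equation*}
and this ratio is at least one exactly when $i\nu\ge M+1$. Hence
$\beta=\beta_t=\min_i\beta_i$.

Let $(w,s)$ be a uniform admissible pair. Fix $\theta\ge0$, let
$H=\{j:f([K]-j)\le\theta\}$, and put $i=|H|$. Suppose that
$f([K]-w)\le\theta<f(s+w)$. Then $w\in H$. Moreover $H\subseteq s+w$, because any
$j\in H\setminus(s+w)$ would give $f(s+w)\le f([K]-j)\le\theta$. This event is
therefore impossible unless $1\le i\le M+1$, and in that case its probability is
at most
\begin{equation*}
 \frac iK\cdot\frac{\binom M{i-1}}{\binom{K-1}{i-1}}
 =\frac1{\beta_i}\cdot\frac{K-i}K
 \le\frac1\beta\Pr\big[f([K]-w)>\theta\big].
\end{equation*}
Integrating over $\theta\ge0$ proves the lemma.

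\end{document}
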